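# The Cost of a Transition in Dynamic Huffman Coding

Claude

*Autonomous unpublished manuscript*

**Abstract—A dynamic Huffman code encodes each letter by a prefix code chosen from the past. We find the least redundancy of such codes, relative to the Huffman codes matched to the segments, for a memoryless source on $k+1$ letters whose parameter jumps at unknown instants. A transition from $\theta$ to $\theta'$ costs $\rho(\ln n+\frac k2\ln\ln n)+O(1)$ nats, where $\rho$ is the excess length of the old code under $\theta'$, divided by $D(\theta'\|\theta)$. The lower bound holds for every code and most sources, and one universal code attains it. For a single transition we also determine the attainable constant terms. Kraft's inequality is replaced here by the condition that a certain differential equation does not blow up. Not knowing $n$ costs a further $\rho\ln\ln n$.**

**Key Words—Minimum description length, dynamic Huffman coding, sequential coding, change points, renewal theory.**

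## I. Introduction

Merhav [1] showed that universal coding of a piecewise constant source costs $\frac12\ln n$ nats per segmental parameter and $\ln n$ per transition, and that a sequential encoder attains this. He mentions dynamic Huffman coding [2]–[4] as a common way to handle changing statistics. His own sequential scheme, like its successors [5], [6], uses arithmetic coding instead. Analyses of dynamic Huffman coding, in turn, usually compare it with one static code or with the empirical entropy [4], [7].

We ask what the minimum description length (MDL) principle of [1] becomes for dynamic Huffman codes. We allow every scheme that encodes each letter by a prefix code determined by the earlier letters. Such schemes cannot in general reach the entropy, so the benchmark is the Huffman code matched to each segment.

Consider one transition, from $\theta$ to $\theta'$. Let $\rho$ be the excess length per letter of the old Huffman code under $\theta'$, divided by $D(\theta'\|\theta)$. We show that the least redundancy is $\rho L_n+O(1)$, where

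$$L_n=\ln n+\tfrac k2\ln\ln n. \tag{1}$$

The terms $\frac k2\ln n$ of [1] disappear, and the price of the transition now depends on the source. For example, let $\theta=(x,y,z)$ and $\theta'=(y,x,z)$ with $x>y>z$. Then $\rho=1/\log_2(x/y)$, which takes every positive value. A two-pass encoder can send the transition instant and both codes in $\ln n+O(1)$ nats. Hence sequential operation has a first-order price when $\rho>1$, unlike in [1].

For one transition we go on to accuracy $o(1)$. Apart from the start-up cost, the attainable redundancies $\rho L_n+\varphi$ are characterized by a differential equation in the transition time. If $\rho$ were the same for all $\theta'$, this condition would be a Kraft inequality. We also find the price of not knowing $n$, and show that Huffman coding of the counts in a sliding window is suboptimal to first order for every window length.

The closest earlier results are the following.

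- Bounded redundancy of adaptive prefix codes for a stationary source appears in [8].
- The detection delay $\ln n/D$ goes back to Lorden [9]. Khasminskii and Zeitouni [10] found the corresponding leading term of the filtering error for a slow Markov chain with finitely many known observation laws.
- Pollak [11], [12] obtained iterated-logarithm terms and finer expansions for mixture stopping rules.
- Gafni, Iyengar, and Zeevi [13] give order-of-magnitude regret bounds for tracking a piecewise constant mean.

Our statistic is the mixture statistic of [12], limited to a window as in [14]. Lemma 2 uses the method of nonlinear renewal theory [15]. A coder, however, does not face a stopping problem. Its decisions are revocable, it can hedge with intermediate codes, and a false alarm is charged by its duration and by the code used. What is new here is a converse for all such decision rules, source by source and down to the constant term, together with a matching code for unknown parameters.

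Section II fixes the notation. Section III proves the lower bound and Section IV attains it. Section V contains the finer results for a single transition.

## II. Notation and Definitions

The alphabet is $\{0,\dots,k\}$, and a probability vector $\theta$ is identified with its last $k$ coordinates. Lengths are measured in nats. A *table* is the vector $a$ of codeword lengths of a complete binary prefix code. There are finitely many tables, and every prefix code is at least as long as one of them on every letter. Put

$$r(a,\theta)=a\cdot\theta-\min_{a'}a'\cdot\theta .$$

Off finitely many hyperplanes the minimizer is unique. It is the Huffman table $a(\theta)$.

The parameter set $\Theta$ is a finite union of closed cubes in the open simplex that avoid these hyperplanes. Such sets cover as much of the volume of the simplex as we wish. We assume that $a(\cdot)$ is not constant on $\Theta$. The letters $c,C$ denote positive constants that depend neither on $n$ nor on the code. By compactness,

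$$r(a,\theta)\ge c\qquad(\theta\in\Theta,\ a\ne a(\theta)). \tag{2}$$

The set $K(\theta)=\{\xi\in\Theta:a(\xi)\neq a(\theta)\}$ is a union of cubes at positive distance from the rest of $\Theta$.

A source is $\psi=(\theta_1,\dots,\theta_q,\alpha_1,\dots,\alpha_{q-1})$, with $\theta_i\in\Theta$ and $0=\alpha_0<\dots<\alpha_q=1$. Put $m_i=\lfloor\alpha_in\rfloor$. The letters are independent, with law $\theta_i$ at times $m_{i-1}<t\le m_i$. A *dynamic code* chooses a table $a_t$ as a function of $n$ and $x_1,\dots,x_{t-1}$. It is *strongly sequential* if it does not use $n$. Its redundancy is

$$R_n(\psi)=\sum_{i=1}^q\ \sum_{m_{i-1}<t\le m_i}E\,r(a_t,\theta_i).$$

We write $R_n^*(\psi)$ for the part of this sum with $t>\sqrt n$, which omits the cost of learning the first table.

For $\theta'\ne\theta$ let

$$D=D(\theta'\|\theta),\qquad \rho=\rho(\theta,\theta')=r(a(\theta),\theta')/D,$$

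and let $\rho(\theta,\theta)=0$. Then $c\le\rho\le C$ on $K(\theta)$, and $\rho=0$ elsewhere.

The constant term requires some further quantities. Let $X_i$, $i\in\mathbb Z$, be independent, with law $\theta$ for $i\le0$ and $\theta'$ for $i\ge1$. Put

$$Y_i=\ln\frac{\theta'(X_i)}{\theta(X_i)},\qquad S_0=0,\qquad S_i-S_{i-1}=Y_i,\qquad \eta=E\ln\sum_{\tau\in\mathbb Z}e^{-S_\tau}.$$

For $\theta'\in K(\theta)$, the function $z\mapsto\min_a\{r(a,\theta)+zr(a,\theta')\}$, $z>0$, is concave and piecewise linear. Let its slope drop by $d_j$ at $z=e^{u_j}$, so that $\sum_jd_j=\rho D$. At any other point $z=e^u$, every minimizer satisfies

$$r(a,\theta')=\sum_jd_j1\{u<u_j\},\qquad r(a,\theta)=\sum_jd_je^{u_j}1\{u>u_j\}. \tag{3}$$

With $\bar u=\sum_jd_ju_j/\sum_jd_j$, define

$$\kappa(\theta,\theta')=\bar u+\frac{EY_1^2}{2D}-\eta-\frac12\sum_{x=0}^k\ln\theta'(x)-\frac k2\ln(2\pi eD). \tag{4}$$

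This is continuous in $\theta'\in K(\theta)$. Indeed, $Ee^{-S_\tau/2}\le e^{-c|\tau|}$ and $\ln(1+y)\le\sqrt y$, so truncating the sum approximates $\eta$ uniformly. The $u_j$ are bounded by (2). Finally, $\sum d_ju_j$ is the integral over $u$ of the slope at $e^u$ minus $\rho D1\{u<0\}$, and slopes of convergent concave functions converge almost everywhere.

We write $\rho_i,\kappa_i$ for the values at $(\theta_i,\theta_{i+1})$. We call $\theta'\in K(\theta)$ *generic* if it is interior to $\Theta$ and the values of $Y_1$ lie in no lattice $d\mathbb Z$. For each $\theta$, almost every $\theta'\in K(\theta)$ is generic.

## III. The Lower Bound

*Theorem 1:* For all large $n$, every dynamic code, and every $z>0$,

$$R_n(\psi)\ge R_n^*(\psi)\ge\sum_{i=1}^{q-1}\rho_iL_n-z$$

outside a set of sources of volume at most $C/z+C/\sqrt n$.

The bound has an MDL interpretation. The encoder cannot afford to leave the old table until the $s$ new letters have supplied enough evidence, about $sD$ nats, to describe the change. That description takes $\ln n$ nats for the instant and $\frac k2\ln s$ for the new parameter. Hence $s\approx L_n/D$, and each of these letters wastes $\rho D$ nats.

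The proof has three steps. Lemmas 1 and 2 analyze the posterior odds of a recent change, and Lemma 3 compares an arbitrary code with these odds.

Fix $\theta\in\Theta$ and write $K=K(\theta)$. Let $\lambda\ge0$ be continuous on $\Theta$ and positive on $K$. Let $b\to\infty$, and let $w$ be an integer with $b^{3/2}\le w\le b^3$. For a string ending in $x_s$, define a measure on $\Theta$ by

$$\mu_s(d\xi)=e^{-b}\lambda(\xi)\sum_{\tau=s-w}^{s}\ \prod_{i=\tau+1}^s\frac{\xi(x_i)}{\theta(x_i)}\,d\xi,\qquad U_s=\ln\mu_s(K). \tag{5}$$

In the next two lemmas the string is $(X_i)$ from Section II, and $0\le s\le w$.

For an interval $I$ contained in $(-w,0]$ or in $(0,w]$, let $\Delta_I$ be its vector of letter counts minus the mean. Put $\beta=b^{0.01}$, and let $\mathcal E$ be the event that $\|\Delta_I\|\le\beta\sqrt{|I|}$ for all such $I$. By Hoeffding's inequality, $P(\mathcal E^c)\le Cw^2e^{-c\beta^2}$. Therefore $\mathcal E^c$ contributes $o(1)$ to the mean of any variable bounded by a power of $b$. We use this repeatedly, noting that $|U_s|\le Cw$ always.

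*Lemma 1:* Fix $\delta>0$. Suppose that $\|\theta'-\theta\|\ge\delta$, that $\lambda\le1/\delta$, and that $\lambda\geq\delta$ on a cube of $\Theta$ containing $\theta'$. The following hold uniformly on $\mathcal E$.

a) $\ln\mu_s(\Theta)=-b+sD+O(\beta\sqrt s+\beta^2)$.

b) For $s\ge\sqrt b$, all but a fraction $o(1)$ of $\mu_s(\Theta)$ comes from the *core*

$$\{(\tau,\xi):|\tau|\le\beta^3,\ \|\xi-\theta'\|\le\beta^2/\sqrt s\}.$$

*Proof:* If the letters in $I$ have law $\zeta$, then for $\xi\in\Theta$,

$$\sum_{i\in I}\ln\frac{\xi(X_i)}{\zeta(X_i)}=-|I|D(\zeta\|\xi)+O(\|\Delta_I\|\,\|\xi-\zeta\|)\le-c|I|\,\|\xi-\zeta\|^2+C\frac{\|\Delta_I\|^2}{|I|}. \tag{6}$$

Let $T_s(\tau,\xi)$ be the product in (5) divided by $e^{S_s}$. Then $\mu_s(\Theta)=e^{-b+S_s}M_s$, where $M_s=\sum_\tau\int\lambda T_s\,d\xi$. We claim that on $\mathcal E$,

$$\ln T_s(\tau,\xi)\le C\beta^2-c\min(|\tau|,s)-cs\|\xi-\theta'\|^2. \tag{7}$$

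For $\tau\ge0$, apply (6) to $\theta$ on $(0,\tau]$ and to $\xi$ on $(\tau,s]$. For $\tau<0$, apply it to $\xi$ on $(\tau,0]$ and on $(0,s]$, and note that $\xi$ is at distance at least $\delta/2$ from one of $\theta,\theta'$. This proves (7).

Also, $T_s(0,\xi)\ge c$ when $\|\xi-\theta'\|\le1/(s+1)$, so $M_s\ge c(s+1)^{-k}$. Thus $\ln M_s=O(\beta^2)$, and a) follows from $S_s=sD+O(\beta\sqrt s)$. For $s\ge\sqrt b$, (7) bounds the part of $M_s$ outside the core by $Cwe^{C\beta^2-c\beta^3}$, which gives b). ∎

Let $f_0(u)=1\{u\le0\}$ and $f_1(u)=\min(1,e^{-u})$.

*Lemma 2:* For $\theta'\in K$ and $l=0,1$,

$$E\sum_{s=0}^wf_l(U_s-v)=\frac{b+\frac k2\ln b+\kappa-\bar u-\ln\lambda(\theta')+v+l}{D}+\text{error}. \tag{8}$$

The error is $O(1)$ uniformly in $\theta'\in K$ and $|v|\le\sqrt b$. It is $o(1)$ for fixed $v$ and generic $\theta'$.

*Proof:* We begin with the random walk itself. Let $\Phi_l(y)=E\sum_{s\ge0}f_l(S_s-y)$. The steps are bounded and $D\ge c$. Hence, uniformly on $K$, the expected number of visits to any unit interval is bounded, and $\Phi_l(y)\to0$ as $y\to-\infty$. Telescoping gives

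$$\Phi_0(y)-\frac{y^+}D=E\sum_{s\ge0}\chi(y-S_s),\qquad \chi(y)=1\{y\ge0\}-\frac{y^+-E(y-Y_1)^+}{D}.$$

The function $\chi$ has bounded support and integral $EY_1^2/(2D)$. The function $f_1-f_0$ decays exponentially and has integral $1$. So $\Phi_l(y)=y^+/D+O(1)$ uniformly.

The renewal theorem [16, Ch. XI] states that $E\sum_{s\geq0}g(y-S_s)\to D^{-1}\int g$ as $y\to\infty$, for nonarithmetic steps of mean $D>0$ and directly Riemann integrable $g$. For generic $\theta'$ it gives

$$\Phi_l(y)=\frac{y+l}D+\frac{EY_1^2}{2D^2}+o(1)\qquad(y\to\infty). \tag{9}$$

Next we reduce $U_s$ to this walk. Let $s_0=\lfloor b/D-b^{0.6}\rfloor$ and $s_1=\lceil b/D+b^{0.6}\rceil$. Every $\xi$ in the core lies in $K$. So on $\mathcal E$, Lemma 1 gives $U_s\le-cb^{0.6}$ for $s\le s_0$, and $U_s\ge cb^{0.6}$ for $s\ge s_1$.

For $s_0\le s\le s_1$, the core at $s_0$ contains the core at $s$. On the former, the equality in (6) gives

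$$\ln T_s-\ln T_{s_0}=O(\beta^4b^{-0.4}+\beta^3b^{-0.2})=o(1).$$

Thus $U_s=V_s+o(1)$ in this range, uniformly on $\mathcal E$, where $V_s=U_{s_0}+S_s-S_{s_0}$. Given the letters up to $s_0$, the process $V_s$ is a random walk. Its times $s>s_1$ contribute $o(1)$ to the expected sum, since $V_{s_1}-v\ge cb^{0.6}$ on $\mathcal E$. As $f_l$ is monotone, the left side of (8) lies within $o(1)$ of the interval with endpoints

$$s_0+E\,\Phi_l(v-U_{s_0}\pm o(1)). \tag{10}$$

The argument of $\Phi_l$ tends to infinity on $\mathcal E$, and $EU_{s_0}=-b+s_0D+E\ln M_{s_0}+o(1)$.

It remains to evaluate $E\ln M_s$ at $s=s_0$. In the core,

$$T_s(\tau,\xi)=e^{-S_\tau}\,T_s(0,\xi)\,e^{O(|\tau|\|\xi-\theta'\|)},$$

and the last factor is $1+o(1)$. By (7), the integral of $\lambda T_s(0,\cdot)$ may be extended from the core to $\Theta$. Hence

$$E\ln M_s=\eta+E\ln\int\lambda(\xi)T_s(0,\xi)\,d\xi+o(1).$$

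The last expectation is $-\frac k2\ln s+O(1)$ uniformly. The upper bound follows from (6). The lower bound follows from Jensen's inequality on $\{\xi\in\Theta:\|\xi-\theta'\|\le s^{-1/2}\}$. For interior $\theta'$, the theorem of Clarke and Barron [17] gives its value as

$$\ln\lambda(\theta')-\frac k2\ln\frac s{2\pi e}+\frac12\sum_x\ln\theta'(x)+o(1),$$

since the Fisher information has determinant $1/\prod_x\theta'(x)$. Now substitute in (10), using $s_0\sim b/D$ and either (9) or the uniform estimate of $\Phi_l$. ∎

We turn to an arbitrary code. Fix $i<q$ and the history $\theta_1,\dots,\theta_i,\alpha_1,\dots,\alpha_{i-1}$. In (5) take $\theta=\theta_i$, $b=\ln n$, $w=\lceil b^2\rceil$ and $\lambda=1_K$. Let $E_\infty$ refer to the source that follows this history and then keeps $\theta$. Let $E_{m,\theta'}$ refer to the one that switches to $\theta'\in K$ after time $m$.

Put $m_*=\max(m_{i-1},\lceil\sqrt n\rceil)+w+1$, and define

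$$\begin{aligned}
F(m)&=\sum_{m_*<t\le m}E_\infty r(a_t,\theta),\\
G(m,\theta')&=\sum_{s=0}^wE_{m,\theta'}\,r(a_{m+s+1},\theta'),\\
H(m,\theta')&=\sum_{s=0}^wE_{m,\theta'}\big[e^{-U_{m+s}}r(a_{m+s+1},\theta)\big],
\end{aligned}$$

the last two for $m_*\le m<n-w$. Thus $F$ is the cost of false alarms and $G$ is the cost of reacting to the change. As we shall see, $H$ is the share of the false alarms attributable to the hypothesis $(m,\theta')$.

With $m=\lfloor\alpha n\rfloor$, put $h(\alpha,\theta')=\min(H,e^{\sqrt b})$, and $h=0$ when $m$ is out of range. Let $\Lambda_n(\alpha)=\int_0^\alpha\!\int_Kh$.

*Lemma 3:* The following hold uniformly over codes, with $m,m'$ in the above range.

a) For $|v|\le\sqrt b$, we have $G\ge\rho(L_n+v)-Ce^vH-C$.

b) For fixed $v$ and generic $\theta'$, we have $G\ge\rho(L_n+\kappa+v+1)-e^vH-o(1)$.

c) If $m'=\lfloor\alpha'n\rfloor\le m$, then $F(m)-F(m')\ge\Lambda_n(\alpha)-\Lambda_n(\alpha')-O(n^{-1/2})$.

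d) For each $m'$ and $z>0$, the pairs $(\alpha,\theta')$ with $m\ge m'$ and $F(m)-F(m')+G<\rho L_n-z$ have volume at most $C/z$.

*Proof:* By (2) and (3), respectively, every table $a$ and every real $u$ satisfy

$$r(a,\theta')+Ce^{-u}r(a,\theta)\ge\rho Df_0(u),\qquad r(a,\theta')+e^{-u}r(a,\theta)\ge\sum_jd_jf_1(u-u_j).$$

Take $u=U_{m+s}-v$, sum over $s$, and apply Lemma 2. This gives a) and b).

For c), multiply $r(a_t,\theta)$ by $1=e^{-U_{t-1}}\mu_{t-1}(K)$. The products in (5) are likelihood ratios, so

$$E_\infty r(a_t,\theta)=e^{-b}\int_K\lambda(\xi)\sum_{s=0}^wE_{t-1-s,\,\xi}\big[e^{-U_{t-1}}r(a_t,\theta)\big]\,d\xi. \tag{11}$$

Summing over $m'<t\le m$ gives

$$F(m)-F(m')\ge\frac1n\sum_{m'\le j<m-w}\int_KH(j,\xi)\,d\xi.$$

The omitted indices contribute $O(we^{\sqrt b}/n)$ to $\Lambda_n$, which proves c).

For d), we may assume that $z$ exceeds a large constant. We claim that $G<\rho L_n-y$ implies $h\ge cy^2$ whenever $y$ exceeds such a constant. If $H\ge e^{\sqrt b}$, this holds because $y\le\rho L_n\le Cb$. Otherwise a), with $v=-\ln\max(1,H)$, gives $H\ge e^{c(y-C)}$.

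By c) and the claim, $h\ge c\,(z+\Lambda_n(\alpha)-\Lambda_n(\alpha'))^2$ on the set in question, where $\alpha'=m'/n$. Its volume is therefore at most

$$C\int_{\alpha'}^1\frac{d\Lambda_n(\alpha)}{(z+\Lambda_n(\alpha)-\Lambda_n(\alpha'))^2}\le\frac Cz.\qquad∎$$

*Proof of Theorem 1:* Discard the sources with a segment shorter than $2\sqrt n$, which have volume $O(n^{-1/2})$. For the others, the quantities $F(m_i)+G(m_i,\theta_{i+1})$ belonging to the transitions with $\rho_i>0$ are disjoint parts of $R_n^*$. Apply Lemma 3 d) to each, with $m'=m_*$ and with $z/q$ in place of $z$. Then integrate over the remaining coordinates of $\psi$. ∎

## IV. Achievability

Choose a continuous positive function $\lambda(\alpha,\theta,\xi)$ on $[0,1]\times\Theta^2$. It expresses how strongly the encoder expects a jump from $\theta$ to $\xi$ at time $\alpha n$. The choice $\lambda=1$ already matches Theorem 1. Put $b=\ln n$, $w=\lceil\ln^2n\rceil$ and $N=\lceil\ln^8n\rceil$. For large $n$ the code is as follows.

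- For $t\le\sqrt n$, use a Huffman table for the counts of all past letters, with a fixed rule for ties.
- For $t>\sqrt n$, call the last $w$ letters the *window* and the $N$ letters before them the *reference*. Let $\hat\theta$ be a point of $\Theta$ nearest to the empirical distribution of the reference. Form $\hat\mu$ by (5), with $\hat\theta$ in place of $\theta$ and with weight $\lambda(t/n,\hat\theta,\cdot)$. Use a Huffman table for the letter weights

$$\hat\theta+\int\xi\,\hat\mu(d\xi). \tag{12}$$

The code does not use $q$, and after the start-up it consults only the last $N+w$ letters. By Hoeffding's inequality, the start-up cost tends to a finite limit $c_0(\theta_1)$.

*Theorem 2:* For every $q$ and every source, this code has $R_n=\sum_i\rho_iL_n+O(1)$. If every transition with $\rho_i>0$ is generic, then $R_n=c_0(\theta_1)+R_n^*+o(1)$, where

$$R_n^*=\sum_{i:\rho_i>0}\rho_i\big[L_n+\kappa_i-\ln\lambda(\alpha_i,\theta_i,\theta_{i+1})\big]+\sum_{i=1}^q\int_{\alpha_{i-1}}^{\alpha_i}\!\int_\Theta\lambda(\alpha,\theta_i,\xi)\rho(\theta_i,\xi)\,d\xi\,d\alpha+o(1). \tag{13}$$

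We first treat a known $\theta$, in the setting of (5). Call a rule for choosing tables *nearly Bayes* if, on every string, it minimizes

$$r(a,\tilde\theta)+\int r(a,\xi)\,\tilde\mu(d\xi) \tag{14}$$

for some $\tilde\theta\in\Theta$ and some $\tilde\mu$, with $\tilde\theta=\theta+o(1)$ and $d\tilde\mu/d\mu_s=1+o(1)$ uniformly. The Huffman table for (12) minimizes (14) with $\hat\theta$ and $\hat\mu$.

*Lemma 4:* For a nearly Bayes rule, let $G(\theta')$ be the redundancy on the first $w+1$ letters after a change to $\theta'$.

a) For $\theta'\in K$, we have $G(\theta')=\rho[b+\frac k2\ln b+\kappa-\ln\lambda(\theta')]+O(1)$. The error is $o(1)$ if $\theta'$ is generic.

b) If $\theta'\notin K$, $\theta'\ne\theta$, and $\lambda>0$ on $\Theta$, then $G(\theta')=o(1)$.

c) Without a change, the redundancy per letter is $e^{-b}\big(\int_K\lambda\rho\,d\xi+o(1)\big)$.

*Proof:* Work on $\mathcal E$ and use Lemma 1. For $s<\sqrt b$ we have $\mu_s(\Theta)\le e^{-b/2}$, so the rule chooses $a(\theta)$. For $s\ge\sqrt b$, with $Z=\mu_s(\Theta)$, the quantity (14) equals

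$$r(a,\theta)+Zr(a,\theta')+o(1+Z).$$

If $a(\theta')=a(\theta)$, this common table is the minimizer by (2). This proves b).

Let $\theta'\in K$, so that $Z=e^{U_s}(1+o(1))$. By (2), the rule chooses $a(\theta)$ when $U_s\le-C$ and $a(\theta')$ when $U_s\ge C$, uniformly in $\theta'$. Lemma 2 now gives a) with error $O(1)$.

Fix a generic $\theta'$ and $\gamma>0$. For large $b$, the chosen table satisfies (3) with $u=U_s$, unless $U_s$ is within $\gamma$ of some $u_j$. By Lemma 2, the expected number of these exceptional times is $O(\gamma)+o(1)$. Sum the first formula of (3) using (8), and let $\gamma\to0$. This completes a).

For c), use (11). A table other than $a(\theta)$ is chosen only if $\mu_s(K)\ge c$, so $e^{-U_s}r(a,\theta)$ is bounded on all strings. On $\mathcal E$, it is at most $C(f_1-f_0)(U_s+C)$. By Lemma 2, the inner sum in (11) is therefore bounded uniformly on $K$. For generic $\theta'$, the second formula of (3) shows in the same way as above that this sum is

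$$\sum_jd_j\,E\sum_{s=0}^w(f_1-f_0)(U_s-u_j)+o(1)=\frac{\sum_jd_j}{D}+o(1)=\rho+o(1).$$

Dominated convergence gives c). ∎

*Proof of Theorem 2:* We may merge adjacent segments with equal parameters. Suppose that the reference lies in a segment with parameter $\theta$. Then $\|\hat\theta-\theta\|\le\ln^{-3}n$, except with probability $Ce^{-c\ln^2n}$. Replacing $\hat\theta$ by $\theta$ on the exceptional event changes $R_n$ by $o(1)$. It also makes the rule nearly Bayes, because $w\ln^{-3}n\to0$. There are three kinds of times $t>\sqrt n$.

First, the reference, the window, and the current letter may all lie in segment $i$. Then Lemma 4 c) applies. Its error is uniform in $t$, because along any sequence with $t/n\to\alpha$ the rule is nearly Bayes for $\lambda(\alpha,\theta_i,\cdot)$. These times give the integrals in (13).

Second, there are the first $w+1$ times after each transition. By Lemma 4 a) and b), they give the first sum in (13).

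Third, for fewer than $N$ times per transition, the window has the new law $\theta'$ and the reference is mixed. Condition on $\hat\theta$, which is independent of the window. It suffices to show that $a(\theta')$ is chosen whenever the window satisfies the bounds defining $\mathcal E$. Choose $\delta$ so small that $\|\hat\theta-\theta'\|<\delta$ implies $a(\hat\theta)=a(\theta')$ and $D(\theta'\|\hat\theta)\le\frac12D(\theta'\|\xi)$ for all $\xi\in K(\theta')$.

If $\|\hat\theta-\theta'\|\ge\delta$, apply Lemma 1 at $s=w$, with $\hat\theta$ in place of $\theta$. Only new letters are involved. It shows that $\hat\mu$ has mass tending to infinity and concentrates at $\theta'$.

If $\|\hat\theta-\theta'\|<\delta$ and $\xi\in K(\theta')$, a product of $j$ factors in (5) is at most $e^{-cj+C\beta\sqrt j}\le e^{C\beta^2}$. Hence $\hat\mu(K(\theta'))\to0$.

In both cases (2) shows that $a(\theta')$ is chosen. ∎

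## V. A Single Transition

Let $q=2$ and $\psi=(\theta,\theta',\alpha)$. Formula (13) shows a trade-off. Raising $\lambda$ at one point speeds the reaction to that change, but every source whose change comes later pays for the extra false alarms. We now show that no code improves on this trade-off.

Fix $\theta$ and a continuous function $\varphi$ on $[0,1]\times K$. Say that $\varphi$ is *attainable up to* $\bar\alpha\in(0,1]$ if some sequence of dynamic codes satisfies

$$\limsup_{n\to\infty}\,\big[R_n^*(\psi)-\rho L_n\big]\le\varphi(\alpha,\theta')\quad\text{for almost every }(\alpha,\theta')\in(0,\bar\alpha)\times K.$$

The codes may depend on $\theta$. Consider the equation

$$\Lambda'(\alpha)=\int_K\rho\,\exp\Big\{\kappa+\frac{\Lambda(\alpha)-\varphi(\alpha,\xi)}{\rho}\Big\}\,d\xi,\qquad\Lambda(0)=0, \tag{15}$$

where $\rho$ and $\kappa$ are evaluated at $(\theta,\xi)$. The right side is increasing and locally Lipschitz in $\Lambda$. Let $\alpha^*$ be the time at which the solution blows up, with $\alpha^*=\infty$ if it is finite on $[0,1]$.

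*Theorem 3:* The function $\varphi$ is attainable up to $\bar\alpha$ if $\bar\alpha<\alpha^*$, and is not if $\bar\alpha>\alpha^*$. In particular, the infimum of the constants $\gamma$ for which $R_n^*\le\rho(L_n+\gamma)+o(1)$ can hold almost everywhere on $(0,1)\times K$ is

$$\gamma^*(\theta)=-\ln\int_0^\infty\Big(\int_K\rho\,e^{\kappa+z/\rho}\,d\xi\Big)^{-1}dz. \tag{16}$$

If $\rho$ were constant, (15) would give $e^{-\Lambda(\alpha)/\rho}=1-\int_0^\alpha\!\int_Ke^{\kappa-\varphi/\rho}$. The condition would then be Kraft's inequality for the description length $\varphi/\rho-\kappa$.

*Proof:* Let $\bar\alpha<\alpha^*$. Use the code of Section IV with

$$\lambda=\exp\{\kappa+(\Lambda(\alpha)-\varphi)/\rho\}\qquad\text{on }[0,\bar\alpha]\times K,$$

extended continuously and positively, and independent of its middle argument. Make one change. Whenever $a(\hat\theta)$ differs from the last start-up table, use a Huffman table for the counts in the window.

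While the reference lies in the first segment, the change takes effect with probability $o(1/n)$ per letter. Once the window lies in the second segment, its Huffman table is wrong with probability $o(1/n)$. Once the reference lies there too, the change is in force with probability $1-o(1/n)$. So it only removes the integral over the second segment from (13). What remains is

$$\rho(L_n+\kappa-\ln\lambda)+\Lambda(\alpha)+o(1)=\rho L_n+\varphi+o(1).$$

Conversely, suppose that $\varphi$ is attainable up to $\bar\alpha$. We use Lemma 3 with $i=1$, and the inequality $F(m)+G\le R_n^*$.

For $\alpha'<\bar\alpha$, the sequence $F(\lfloor\alpha'n\rfloor)$ is bounded. Otherwise, by part d), the subset of $(\alpha',\bar\alpha)\times K$ where $R_n^*<\rho L_n+\max\varphi+1$ would have vanishing volume along a subsequence, contrary to attainability. By part c), $\Lambda_n(\alpha')$ is bounded as well. Helly's theorem gives a subsequence along which $\Lambda_n$ converges pointwise on $[0,\bar\alpha)$ to a finite nondecreasing function $\tilde\Lambda$.

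Along this subsequence, part c) gives $\limsup(G-\rho L_n)\le\varphi-\tilde\Lambda$ almost everywhere. Part b), with $v=(\varphi-\tilde\Lambda)/\rho-\kappa$, then yields

$$\liminf h\ge\rho\exp\{\kappa+(\tilde\Lambda-\varphi)/\rho\}.$$

By Fatou's lemma,

$$\tilde\Lambda(\alpha)\ge\int_0^\alpha\!\!\int_K\rho\exp\{\kappa+(\tilde\Lambda-\varphi)/\rho\}.$$

The Picard iterates for (15), started at zero, therefore increase and stay below $\tilde\Lambda$. Their limit solves (15) on $[0,\bar\alpha)$, so $\alpha^*\ge\bar\alpha$.

Finally, for $\varphi=\gamma\rho$ the variables in (15) separate, and blow-up occurs at $e^{\gamma-\gamma^*}$. This gives (16). ∎

In [1], the price of not knowing $n$ lies below the accuracy of the bounds. At the present accuracy it is visible, and it raises $k/2$ in (1) to $k/2+1$.

*Theorem 4:*

a) There is a strongly sequential code such that, for every $\psi$,

$$R_n\le\rho(L_n+\ln\ln n+2\ln\ln\ln n)+O(1).$$

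b) Take any strongly sequential code and $\delta\in(0,1)$. Let $\mathcal V_n$ be the volume of $\{\psi:R_n<\rho[L_n+(1-\delta)\ln\ln n]\}$. Then $\sum_{n\le J}\mathcal V_n/n=o(\ln J)$ as $J\to\infty$.

*Proof:* For a), use (12) at all large times $t$, with $\lambda=1$, $w=\lceil\ln^2t\rceil$, $N=\lceil\ln^8t\rceil$, and $e^{b}=t\ln t\,(\ln\ln t)^2$. The probabilities of an inaccurate $\hat\theta$ are summable in $t$. So are the false alarm costs in Lemma 4 c).

During the reaction to the transition, $b$ varies by $o(1)$ and $w$ by at most one. This does not affect the estimates on $\mathcal E$, since Lemma 1 holds separately for each $s$ and the bounds defining the core do not involve $w$. The proof of Theorem 2 thus gives $R_n=\rho(b+\frac k2\ln b)+O(1)$, with $b$ evaluated at $t=\lfloor\alpha n\rfloor$.

For b), fix $\theta$ and $\gamma\in(0,1)$. Let $A(t)$ be the redundancy up to time $t$ when no change occurs. It does not depend on $n$. Put $y=(\ln J)^{\delta/4}$ and $\tilde A=\min(A,2y)$. Then

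$$\sum_{n\le J}\frac{\tilde A(n)-\tilde A(\lfloor\gamma n\rfloor)}{n}\le2y\,(1+\ln(1/\gamma)),$$

because the increment at $t$ is counted only for $t\le n<t/\gamma$.

Discard the $n$ below $J^\gamma$ and those for which the numerator exceeds $y^2/\ln J$. Their reciprocals sum to at most $(\gamma+o(1))\ln J$. For each remaining $n$, put $m'=\lfloor\gamma n\rfloor$ and consider $\alpha>\gamma$.

If $A(m')\ge y$, then $R_n\ge y+F(m)-F(m')+G$. By Lemma 3 d) with $z=y/2$, the exceptional pairs $(\alpha,\theta')$ have volume $o(1)$.

Otherwise $A(n)-A(m')\le y^2/\ln J$. By Lemma 3 c), $H\le y^3/\ln J$ outside a set of volume $o(1)$. Lemma 3 a), with $e^v=y^{-3}\ln J$, then gives

$$G\ge\rho\,[L_n+(1-3\delta/4)\ln\ln J]-C,$$

so these pairs are not exceptional when $J$ is large.

Let $J\to\infty$ and then $\gamma\to0$, and integrate over $\theta$ by bounded convergence. ∎

We end with the familiar rule that uses a Huffman table for the counts of the last $\ell_n$ letters, or of all letters when there are fewer. Let $\theta'\in K(\theta)$ and $\theta_p=\theta+p(\theta'-\theta)$. Let $p\in(0,1)$ be the largest value at which $a(\theta)$ is optimal for $\theta_p$.

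*Proposition 1:* For any $\ell_n$, even if tuned to the source, this rule satisfies

$$\liminf_{n\to\infty}\frac{R_n}{\ln n}\ge\frac{pD}{D(\theta_p\|\theta)}\,\rho>\rho.$$

*Proof:* The second inequality is strict convexity of the divergence. For the first, put $\ell^*=\ln n/D(\theta_p\|\theta)$, fix $\delta\in(0,1)$, and pass to a subsequence in one of three cases.

Suppose that $\ell_n$ is bounded. The table $a(\theta)$ is not optimal at $\theta'$, so it is not optimal at some vertex of the simplex. Runs of the corresponding letter cause linear redundancy.

Suppose that $\ell_n\to\infty$ and $\ell_n\le(1-\delta)\ell^*$. Fix $p'>p$ close to $p$. Under $\theta$, a window type nearest to $\theta_{p'}$ has probability at least $n^{-1+\delta/2}$ and yields a wrong table. Hence $R_n\ge cn^{\delta/2}$.

Suppose that $\ell_n>(1-\delta)\ell^*$. At each of the first $(1-\delta)^2p\ell^*$ times after the change, new letters form at most a fraction $(1-\delta)p$ of the window. The old table is then kept with probability $1-o(1)$, at cost $\rho D$. Let $\delta\to0$. ∎

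The proofs use only that the set of tables is finite. They therefore apply also to restricted families of prefix codes, and to prediction under any loss with finitely many actions. We have not treated sources with memory or parameters at which two tables tie. The converse for the constant term is proved only for one transition.
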